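\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\correct}{\textsc{Correct}}
\newcommand{\inc}{\textsc{Incorrect}}

\title{The Signal Threshold for Asynchronous Majority Dynamics\\ in Preferential Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network receive independent binary signals, each correct with probability $1/2+\delta$. In every step, one random agent announces the majority opinion of those neighbors who have spoken, using her signal to break ties. Bahrani, Immorlica, Mohan and Weinberg showed that for constant $\delta>0$, these dynamics end in a correct majority on a preferential attachment tree with high probability.

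We determine how weak the signals may be. On the preferential attachment tree of size $n$, the final majority is correct with probability $1-o(1)$ if and only if $\delta\gg\sqrt{\ln n/n}$. We also find the threshold when nodes attach in proportion to degree plus $a$, for every fixed $a>-1$. It is $n^{-1/2}$ for $a>0$, and it peaks at $n^{-1/3}/\ln n$ when $a=-1/2$. For $a\ge0$ we further show that, with high probability, the process stabilizes after $(1+o(1))n\ln n$ steps, and that for constant $\delta$ the correct majority is permanent after any $\omega(n)$ steps.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ voters is independently right with probability $1/2+\delta$. A secret ballot then finds the truth with high probability as soon as $\delta\gg n^{-1/2}$. But people talk before they vote. Someone who is unsure about a ballot measure will often side with most of her friends, and a well-connected person can pass one mistake on to many others. How much better informed must individuals be to make up for this?

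We ask this question for \emph{asynchronous majority dynamics}, a model introduced by Feldman, Immorlica, Lucier and Weinberg~\cite{FILW}. Each node of a network holds a private signal, which is \correct{} with probability $1/2+\delta$ and \inc{} otherwise. At first nobody has spoken. In each step a uniformly random node announces the opinion held by most of its neighbors who have spoken, or its own signal in case of a tie.

The network matters a great deal. In a clique everyone repeats the first speaker, so all signals but one are wasted. Feldman et al.\ proved that bounded-degree expanders do much better and reach a \correct{} consensus. Bahrani, Immorlica, Mohan and Weinberg~\cite{BIMW} turned to networks with large degrees and no expansion. Their main theorem says that preferential attachment trees, and also balanced $M$-ary trees, stabilize in a \correct{} majority with probability $1-o(1)$. Both papers take $\delta$ to be a constant. This leaves a wide gap between the signals that suffice for a secret ballot and those known to suffice after discussion. We close that gap for preferential attachment trees.

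\subsection{Our Results and Techniques}

Fix $a>-1$. Let $G_n$ be the tree grown by $n$ arrivals, each of which attaches to an earlier node with probability proportional to its degree plus $a$ (Definition~\ref{def:PA}). The case $a=0$ is the Barab\'asi--Albert tree~\cite{BA} studied in~\cite{BIMW}. Set
\[
\delta^*=\begin{cases}
n^{-1/2} & \text{if } a>0,\\
\sqrt{\ln n/n} & \text{if } a=0,\\
n^{-(1+a)/(2+a)} & \text{if } -1/2<a<0,\\
n^{-1/3}/\ln n & \text{if } a=-1/2,\\
n^{-1/(4+2a)} & \text{if } -1<a<-1/2.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $a>-1$ and let $\delta=\delta(n)\in(0,1/2)$. Let $p_n$ be the probability, over the tree, the signals and the order of announcements, that the dynamics on $G_n$ stabilizes in a \correct{} majority. Then:
\begin{enumerate}
\item[(i)] $p_n\to1$ if and only if $\delta/\delta^*\to\infty$.
\item[(ii)] If $\delta/\delta^*\to0$, then $p_n\le1/2+o(1)$.
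\item[(iii)] If $a>-1/2$, then $1-p_n=O\big((\delta^*/\delta)^2\big)$.
\end{enumerate}
\end{theorem}

In the Barab\'asi--Albert tree, discussion therefore costs a factor of exactly $\Theta(\sqrt{\ln n})$ in signal strength, and for constant $\delta$ the failure probability is $O(\ln n/n)$. Smaller hubs ($a>0$) remove the cost. Larger hubs make it polynomial, but not monotonically: the worst case is $a=-1/2$.

We also sharpen the time bounds. For $a=0$ and constant $\delta$, it is shown in~\cite{BIMW} that all but $o(n)$ nodes stop changing after $O(n\ln n/\ln\ln n)$ steps, and that all nodes stop after $O(n\ln n)$ steps. Below, a first announcement counts as a change.

\begin{theorem}\label{thm:time}
Fix $a\ge0$ and $\theta\in(0,1)$. There is a constant $C$ such that for all $n$, all $\delta\in[0,1/2)$ and all $T\ge0$, the expected number of nodes of $G_n$ that change their announcement after step $T$ is at most $Cn\,e^{-\theta T/(n+1)}$. Moreover, with probability $1-o(1)$:
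\begin{itemize}
\item The last change occurs at step $(1+o(1))\,n\ln n$.
\item If $\delta>0$ is constant and $T=T(n)$ satisfies $T/n\to\infty$, then more than half of all nodes are \correct{} at every step from $T$ on.
\end{itemize}
\end{theorem}

The bound fails for every $\theta>1$, because each node is still silent at step $T$ with probability $(1-\frac1{n+1})^T$. Both theorems concern preferential attachment only. We do not improve the result of~\cite{BIMW} for $M$-ary trees.

\paragraph*{Where Prior Tools Stop.} In~\cite{BIMW}, a node of large degree is shown to be \emph{safe}: with high probability it only ever announces \correct{}, even if a few of its neighbors are adversarial. Safe nodes cut the tree into independent pieces. The argument needs a reliable majority among the node's neighbors, and hence degree at least of order $1/\delta^2$. At the threshold for $a=0$ this is about $n/\ln n$, while the largest degree is only of order $\sqrt n$.

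\paragraph*{Our Approach.} A hub need not be right in order to cut the tree. It only needs to keep its first opinion. Once a hub speaks, its leaves begin to repeat what it said, and this echo outweighs the later fluctuations of its other children. We show that a typical hub with $m$ children is \emph{locked} in this way with probability $1-O(m^{-1/2})$, for all time and even when $\delta=0$ (Section~\ref{sec:concepts}). Two locks on a path decorrelate its endpoints. Summing over all paths, with only a constant-factor loss, bounds the variance of the final vote (Section~\ref{sec:noise}).

Locks also suggest the form of $\delta^*$. A node of degree $d$ controls about $d$ votes, and its first announcement has bias about $\delta\sqrt d$. One thus expects the vote to have mean about $\delta\sum_v\deg(v)^{3/2}$ and standard deviation about $(\sum_v\deg(v)^2)^{1/2}$. These balance at $\delta^*$. Section~\ref{sec:wrapup} makes this rigorous by changing the signals of the leaves of the oldest nodes.

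\subsection{Related Work}

\paragraph*{Asynchronous Majority Dynamics.} The closest work is~\cite{BIMW}. Our locks are a two-sided version of its safe nodes, and we borrow its observation that such events are independent along a path. The second-moment approach goes back to~\cite{FILW}. Mohan and Pra\l at~\cite{MP} analyze the same dynamics on binomial random graphs, again for constant $\delta$. The failure on the clique resembles the Bayesian information cascades of~\cite{Ban,BHW}.

\paragraph*{Other Majority Dynamics.} Mossel, Neeman and Tamuz~\cite{MNT} study aggregation under synchronous updates. In that setting, small initial advantages have been studied on binomial random graphs~\cite{SS,GS}. On trees, prescribing one node's trajectory in order to decouple its subtrees is the basis of the dynamic cavity method of Kanoria and Montanari~\cite{KM}. Benjamini, Zakharov and Zhukovskii~\cite{BZZ} bound synchronous stabilization times using nodes whose stability is certified by their own subtree, a notion akin to our locks. Abdullah, Bode and Fountoulakis~\cite{ABF} study a local majority protocol on preferential attachment graphs.

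\paragraph*{Methods.} We use the continuous-time embedding of preferential attachment~\cite{Pittel,RTV}, together with the classical mixed Poisson description of linear birth processes~\cite{Kendall}. Our lower bound follows Chatterjee's idea~\cite{Cha} of moving a random variable far while changing the underlying law only a little.

\section{Model and Preliminaries}\label{sec:prelim}

We encode \correct{} as $+1$, \inc{} as $-1$, and silence as $0$. Each node $v$ of a finite rooted tree has a signal $X(v)\in\{\pm1\}$ and an independent Poisson clock of rate one. Its announcement at time $t$ is $\sigma_t(v)$, with $\sigma_0(v)=0$. When the clock of $v$ rings,
\[
\sigma_t(v)=\sgn\Big(\tfrac12X(v)+\sum_{w\sim v}\sigma_{t-}(w)\Big).
\]
Successive rings occur at independent uniform nodes, so this is the process of the introduction, and \emph{step} $T$ is the $T$-th ring. The process stabilizes (Lemma~\ref{lem:potential}). We call $S=\sum_v\sigma_\infty(v)$ the \emph{margin}. A \correct{} majority means $S>0$. A \emph{leaf} is a node without children, and $P(u,v)$ is the path from $u$ to $v$.

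Fix the clocks. By induction over the rings, each $\sigma_t(v)$ is an odd, nondecreasing function of the signals. If the announcements of one node are prescribed in advance, then all other announcements are also nondecreasing in the prescribed values.

We need to allow unequal biases. Draw independent uniform variables $U_v\in[0,1]$. For a \emph{bias vector} $\eta=(\eta_v)$, set $X(v)=+1$ exactly when $U_v\le1/2+\eta_v$, and let $S(\eta)$ be the resulting margin. A number in place of $\eta$ denotes a constant vector. If $\eta\le\eta'$, then every announcement under $\eta$ is at most the corresponding one under $\eta'$. Replacing each $U_v$ by $1-U_v$ shows that
\begin{equation}\label{eq:symmetry}
\big(S(0),S(-\eta)\big)\ \text{ has the same law as }\ \big(-S(0),-S(\eta)\big).
\end{equation}

\begin{definition}\label{def:PA}
The tree $G_n$ has nodes $v_0,\dots,v_n$ and is rooted at $v_0$. Node $v_1$ attaches to $v_0$. For $i\ge1$, node $v_{i+1}$ attaches to $v_j$, $1\le j\le i$, with probability $(\deg(v_j)+a)/((2+a)i-1)$, where degrees are taken just before its arrival.
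\end{definition}

Throughout, we write
\[
N=n+1,\qquad \beta=\frac1{2+a},\qquad x_i=(n/i)^\beta,\qquad D_p=\sum_{i=1}^nx_i^p .
\]
The number $x_i$ is the typical order of $\deg(v_i)$. The sum $D_p$ has order $n$, $n\ln n$ or $n^{p\beta}$ according as $p\beta<1$, $p\beta=1$ or $p\beta>1$. In all five cases, therefore,
\begin{equation}\label{eq:threshold}
\delta^*=\Theta\big(\sqrt{D_2}/D_{3/2}\big).
\end{equation}
Positive constants $c,C$ may change from line to line and may depend on fixed parameters such as $a$. They never depend on $n$ or on the biases.

\subsection{Tools from Prior Work}

We use the inequalities of Hoeffding, Bernstein and Berry--Esseen in their standard forms, along with four known facts. Appendix~\ref{app:prelim} includes short proofs of the last three.

\begin{theorem}[\cite{MNT}]\label{thm:MNT}
Let $f:\{\pm1\}^k\to\{\pm1\}$ be odd and nondecreasing. If its inputs are independent with common mean $2\delta\ge0$, then $\E f\ge2\delta$.
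\end{theorem}

The next lemma is the usual energy argument for threshold dynamics~\cite{GO}.

\begin{lemma}\label{lem:potential}
Consider the subtree formed by a node and its descendants, and let $k$ be its size. Suppose its parent, if there is one, keeps a fixed announcement from some time on. Then the subtree makes at most $6k$ further changes, and the expected wait for the last of them is at most $6k$.
\end{lemma}

Let $T(u,u)$ be the first step at which $u$ announces. For $v\ne u$, let $T(u,v)$ be the first step after $T(u,v')$ at which $v$ announces, where $v'$ precedes $v$ on $P(u,v)$. A node \emph{reverses} when it changes from $+1$ to $-1$ or from $-1$ to $+1$.

\begin{lemma}[{\cite[Proposition 1]{BIMW}}]\label{lem:chain}
If $v$ changes its announcement at step $T$, then there is a node $u$ such that $T=T(u,v)$ and every node of $P(u,v)$ other than $u$ reverses at some step.
\end{lemma}

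\begin{lemma}\label{lem:measure}
Let $\eta,\eta'$ be bias vectors with entries in $[-1/4,1/4]$, which may depend on the random tree. Suppose that $\|\eta-\eta'\|_2^2\le B$ always. Then $q=\Pr[S(\eta)\le0]$ and $q'=\Pr[S(\eta')\le0]$ satisfy
\[
q\ge e^{-6B}(q')^2\qquad\text{and}\qquad q\ge q'-\sqrt{e^{6B}-1}.
\]
\end{lemma}

\section{Key Concepts: Locks}\label{sec:concepts}

In this section the tree is arbitrary and fixed. Fix also $\kappa\in(0,1)$ and $K\ge1$, and put $\delta_0=\kappa/(24K)$. Constants may depend on $\kappa$ and $K$. A bias vector is \emph{admissible} if all its entries lie in $[-\delta_0,\delta_0]$, or if all of them are at least $\delta_0$. In particular, every constant vector $\delta\in[0,1/2)$ is admissible.

\begin{definition}
A node is \emph{big} if its subtree has more than $K$ nodes. A nonempty set $Y$ of children of a node is \emph{regular} if at least $\kappa|Y|$ of its members are leaves and at most $\kappa|Y|/8$ are big.
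\end{definition}

Let $w$ be a node whose clock rings at times $t_1<t_2<\cdots$, and let $y$ be a child of $w$. For $z\in\{-1,0,1\}$, let $\sigma^z_t(y)$ be the announcement of $y$ when $w$ is prescribed to be $0$ before $t_1$ and $z$ from $t_1$ on.

\begin{definition}
A set $Y$ of children \emph{locks} $w$ at $z\in\{\pm1\}$ if $z\sum_{y\in Y}\sigma^z_{t_j}(y)\ge4$ for every $j\ge1$. It \emph{locks} $w$ if it does so at some $z$.
\end{definition}

The sum for $j=1$ does not depend on $z$, so at most one value of $z$ is possible. The event and the value depend only on the clock of $w$ and on the clocks and signals in the subtrees of $Y$. Suppose that $Y$ locks $w$ at $z$ and that $w$ has at most three neighbors outside $Y$. By induction on $j$, the node $w$ then announces $z$ at every ring of the true dynamics, whatever those neighbors do.

We first describe the first ring, and then show that later rings rarely matter. Both proofs are in Appendix~\ref{app:concepts}.

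\begin{lemma}\label{lem:first}
Let $Y$ be a set of $m\ge1$ children of $w$, at least $\kappa m$ of which are leaves. Let $H=\sum_{y\in Y}\sigma_{t_1}(y)$, and let all biases lie in $[-1/4,1/4]$.
\begin{enumerate}
\item[(i)] For every $r\ge1$, $\Pr[|H|\le r]\le Cr/\sqrt m$.
\item[(ii)] If all biases are nonnegative and the leaves in $Y$ have bias at least $\alpha\ge0$, then
\[
\Pr[H>0]\ge\tfrac12+c\min\{1,\alpha\sqrt m\}-C/\sqrt m .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:lock}
There is a constant $\Lambda_0\ge1$ such that, under any admissible bias vector, a regular set $Y$ of children of $w$ locks $w$ with probability at least $1-\Lambda_0|Y|^{-1/2}$.
\end{proposition}

Now let $P$ be a path, and let $P^\circ$ be $P$ without its endpoints. For $w\in P^\circ$, let $Y_w(P)$ be the set of children of $w$ that are not on $P$. Say that $w$ is a \emph{lock of $P$} if $Y_w(P)$ locks it. Each such $w$ has at most three neighbors outside $Y_w(P)$. The subtrees involved for different $w\in P^\circ$ are disjoint and avoid $P$, so these events are independent.

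Put $\rho_w(P)=|Y_w(P)|^{-1/2}$ if $Y_w(P)$ is regular, and $\rho_w(P)=1$ otherwise. Under an admissible bias vector, $w$ fails to be a lock of $P$ with probability at most $\Lambda_0\rho_w(P)$. For $\Lambda\ge1$ and $s\in(0,1]$, define
\[
I_{\Lambda,s}=\sum_P\ \prod_{w\in P^\circ}\Lambda\rho_w(P)^s,
\qquad
J_\Lambda=\sum_P\ \sum_{w'\in P}\ \prod_{w\in P^\circ\setminus\{w'\}}\Lambda\rho_w(P).
\]
Here $P=P(u,v)$ ranges over all ordered pairs of nodes, including $u=v$. The sum $J$ controls the fluctuations of the margin, and $I$ controls its response to a change of biases.

\begin{proposition}\label{prop:paths}
\begin{enumerate}
\item[(i)] If $\eta$ is admissible, then $\Var S(\eta)\le2J_{\Lambda_0}$.
\item[(ii)] If $\eta\le\eta'$ have entries in $[-\delta_0,\delta_0]$, then $\E[S(\eta')-S(\eta)]\le2\|\eta'-\eta\|_\infty\, I_{\Lambda_0,1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
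Let $P=(u=w_0,w_1,\dots,w_k=v)$. Delete the edges of $P$, and let $\xi_i$ consist of the clocks and signals in the component of $w_i$. The $\xi_i$ are independent. The variable $\xi_i$ decides whether $w_i$ is a lock of $P$, and if so it determines all announcements of $w_i$. In that case $\sigma_\infty(u)$ is determined by $\xi_0,\dots,\xi_i$, and $\sigma_\infty(v)$ is determined by $\xi_i,\dots,\xi_k$.

(i) Let $i^*$ be the index of the first lock, with $i^*=k$ if there is none. Form $\xi'$ from $\xi$ by resampling coordinates $0,\dots,i^*$ independently. Since $i^*$ is a stopping time, $\xi'$ has the law of $\xi$ and is independent of $(i^*,\xi_0,\dots,\xi_{i^*})$, and hence of $\sigma_\infty(u)$. If $P$ has a second lock under $\xi$, then $v$ has the same final announcement under $\xi$ and $\xi'$. Therefore
\[
\operatorname{Cov}(\sigma_\infty(u),\sigma_\infty(v))
\le2\Pr[P\text{ has at most one lock}]
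\le2\sum_{w'\in P}\ \prod_{w\in P^\circ\setminus\{w'\}}\Lambda_0\rho_w(P).
\]
Now sum over $u$ and $v$.

(ii) The locks of $P$ do not depend on $X(u)$, and if there is a lock then neither does $\sigma_\infty(v)$. So at any bias vector with entries in $[-\delta_0,\delta_0]$, the derivative of $\E\sigma_\infty(v)$ in the bias of $u$ is at most $2\prod_{w\in P^\circ}\Lambda_0\rho_w(P)$. Sum over $u$ and $v$, and integrate along the segment from $\eta$ to $\eta'$.
\end{proof}

\section{Bounding the Noise in Preferential Attachment Trees}\label{sec:noise}

We now evaluate the two sums on $G_n$. A node of low degree may have weight $\Lambda>1$, so long paths could in principle dominate. They do not, because ages decrease down the tree. Old nodes typically have large degree and small weight, and a descending path rarely contains many young nodes. The proof is in Appendix~\ref{app:noise}.

\begin{proposition}\label{prop:PA}
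For every $a>-1$ there are $\kappa$ and $K$ for which $G_n$ has the following properties.
\begin{enumerate}
\item[(i)] For all fixed $\Lambda\ge1$ and $s\in(0,1]$, we have $\E I_{\Lambda,s}=O(D_{2-s/2})$ and $\E J_\Lambda=O(D_2)$.
\item[(ii)] For every $\eps>0$ there is $\zeta\in(0,1)$ such that the following holds for each $1\le i\le\zeta n$. With probability at least $1-\eps$, the children of $v_i$ form a regular set of size between $\zeta x_i$ and $x_i/\zeta$.
\end{enumerate}
\end{proposition}

We use these values of $\kappa$ and $K$ from now on. Probabilities include the randomness of $G_n$ unless we condition on it.

\begin{corollary}\label{cor:noise}
We have $\E[S(0)^2]\le CD_2$. For every $\delta\in(0,1/2)$, we have $\Pr[S(\delta)\le\delta N]\le CD_2/(\delta n)^2$.
\end{corollary}

\begin{proof}
By symmetry $\E[S(0)\mid G_n]=0$. By Theorem~\ref{thm:MNT}, applied with the clocks fixed, $\E[S(\delta)\mid G_n]\ge2\delta N$. Both conditional variances are at most $2J_{\Lambda_0}$. Apply Chebyshev's inequality given $G_n$ for the second claim, and average over $G_n$ for both.
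\end{proof}

When $a>-1/2$ we have $D_{3/2}=\Theta(n)$. By~\eqref{eq:threshold}, the corollary then gives Theorem~\ref{thm:main}(iii), and with it the ``if'' direction of Theorem~\ref{thm:main}(i) in this range.

\section{Stabilizing in Optimal Time}\label{sec:time}

By Lemma~\ref{lem:chain}, a late change has travelled slowly along a path, and that path has no lock because locks never reverse. Weighing these two requirements against each other gives the following bound, proved in Appendix~\ref{app:time}.

\begin{lemma}\label{lem:late}
For every $\theta\in(0,1)$ there are $\Lambda\ge1$ and $s\in(0,1)$ such that the following holds on any tree with $N$ nodes, under any admissible bias vector. The expected number of nodes that change after step $T$ is at most $Ce^{-\theta T/N}I_{\Lambda,s}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For $a\ge0$ we have $(2-s/2)\beta<1$, so $\E I_{\Lambda,s}=O(n)$ by Proposition~\ref{prop:PA}. Lemma~\ref{lem:late} now gives the bound on the expectation.

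For fixed $\eps>0$, take $\theta>1/(1+\eps)$. Then with probability $1-o(1)$ nothing changes after step $(1+\eps)n\ln n$. By the coupon collector bound, with probability $1-o(1)$ some node first speaks after step $(1-\eps)n\ln n$. This proves the first bullet.

For the second, Corollary~\ref{cor:noise} shows that more than $(1+\delta)N/2$ nodes end \correct{} with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $\delta N/2$ nodes change after step $T$.
\end{proof}

\section{Wrapping Up: The Threshold}\label{sec:wrapup}

Two tasks remain. For $a\le-1/2$ we must exploit the fact that hubs are better informed than other nodes. For every $a$ we must prove the lower bounds. When $a\le0$, both tasks rest on steering the margin through the leaves of old nodes.

\subsection{Steering the Margin}

\begin{definition}
A \emph{plan} is a nonempty set $\mathcal I\subseteq\{1,\dots,\lfloor n^{1/100}\rfloor\}$ together with numbers $h_i\in[n^{-1/100},1]$ for $i\in\mathcal I$. We write $W=\sum_{i\in\mathcal I}h_ix_i$ and $Q=\sum_{i\in\mathcal I}h_ix_i^2$.
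\end{definition}

The idea is to give the leaves of $v_i$ bias $h_i/\sqrt{x_i}$. This should turn $v_i$ from \inc{} to \correct{} with probability of order $h_i$, and so gain about $x_i$ votes.

\begin{proposition}\label{prop:steer}
Let $-1<a\le0$ and $\eps\in(0,1)$. There are $\zeta,c_\eps>0$ such that the following holds for all large $n$. For every plan with $Q\le c_\eps W^2$ there is a bias vector $\eta\ge0$, depending on $G_n$, that always satisfies
\[
\|\eta\|_\infty\le\max_{i\in\mathcal I}\frac{h_i}{\sqrt{x_i}}\le n^{-0.24},\qquad
\|\eta\|_2^2\le\frac1\zeta\sum_{i\in\mathcal I}h_i^2,\qquad
|\operatorname{supp}\eta|\le\frac1\zeta\sum_{i\in\mathcal I}x_i,
\]
and for which $\Pr[S(\eta)-S(0)\ge c_\eps W]\ge1-\eps$.
\end{proposition}

\subsection{Above and Below the Threshold}

Suppose $a\le-1/2$ and $\delta\gg\delta^*$. Then there is a plan with $\eta\le\delta$ whose gain far exceeds the noise $\sqrt{D_2}$.

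\begin{proposition}\label{prop:above}
If $-1<a\le-1/2$ and $\delta/\delta^*\to\infty$, then $p_n\to1$.
\end{proposition}

For the lower bounds we steer in the opposite direction. Proposition~\ref{prop:paths}(ii) limits how much the remaining signals can repair, and Lemma~\ref{lem:measure} transfers the resulting failure to the true model.

\begin{proposition}\label{prop:below}
Let $a>-1$. Along any sequence of $n$ on which $\delta/\delta^*$ is bounded, $\limsup p_n<1$. If $\delta/\delta^*\to0$, then $\limsup p_n\le1/2$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:wrapup}. Together with Corollary~\ref{cor:noise}, they complete the proof of Theorem~\ref{thm:main}.

\appendix

\section{Omitted Proofs From Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Consider the quantity $\sum_{uv}\sigma(u)\sigma(v)+\frac12\sum_vX(v)\sigma(v)$. The first sum runs over the edges of the subtree and the edge to its parent, and the second over its nodes. This quantity lies in $[-3k/2,3k/2]$, and every change in the subtree raises it by at least $1/2$. So there are at most $6k$ changes. As long as another change is possible, some node would change if it rang, so the next change arrives at rate at least one.
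\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Suppose $v$ changes to $z$ at step $T$. If this is its first announcement, take $u=v$. Otherwise its previous announcement, at some step $T'$, was $-z$. Then some neighbor $v'$ changed to $z$ at a step $T''\in(T',T)$ and still holds $z$ at step $T$. Note that $T$ is the first step after $T''$ at which $v$ announces.

Repeat the argument with $v'$ and $T''$. The steps decrease, so we end at the first announcement of some node $u$, and every earlier node of the walk reverses. The walk never backtracks: the neighbor found for $v'$ holds $z$ at step $T''$, whereas $v$ holds $-z$ then. In a tree such a walk is a path, and $T=T(u,v)$ by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Let $R$ be the likelihood ratio of the signals under $\eta'$ with respect to $\eta$, given the tree. Under $\eta$ it has conditional mean one and conditional second moment
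\[
\prod_v\Big(1+\frac{(\eta'_v-\eta_v)^2}{1/4-\eta_v^2}\Big)\le e^{6B}.
\]
Apply Cauchy--Schwarz to $q'=\E[R\mathbf 1_{S\le0}]$ and to $q'-q=\E[(R-1)\mathbf 1_{S\le0}]$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:concepts}}\label{app:concepts}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $\ell\ge\kappa m$ be the number of leaves in $Y$. Let $j$ be the number of members of $Y$ that ring before $t_1$, and let $j'\le j$ be the number of leaves among them. First rings are exchangeable, so $j'$ is uniform on $\{0,\dots,\ell\}$. In particular,
\[
\E[(j'+1)^{-1/2}]\le C/\sqrt m\qquad\text{and}\qquad\Pr[j'\ge\kappa m/2]\ge1/2 .
\]
Condition on the clocks. Since $w$ is silent before $t_1$, the variable $H$ is a sum of $j$ independent signs, of which $j'$ are the signals of leaves.

(i) Condition also on the other $j-j'$ signs. By Berry--Esseen, $|H|\le r$ has probability at most $Cr/\sqrt{j'+1}$. Now average.

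(ii) By monotonicity we may give the leaves in $Y$ bias exactly $\alpha$, and all other nodes bias $0$. The other $j-j'$ signs are then fair, by oddness. So $H$ has conditional mean $2\alpha j'$ and conditional variance between $3j/4$ and $m$. With $\Phi$ the standard normal distribution function, Berry--Esseen gives
\[
\Pr[H>0\mid\text{clocks}]\ge\Phi\big(2\alpha j'/\sqrt m\big)-C/\sqrt{j'+1}.
\]
(The bound is trivial when $j=0$.) Use $\Phi(x)\ge\frac12+c\min\{1,x\}$ for $x\ge0$, and average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Let $m=|Y|$, and let $H$ be as in Lemma~\ref{lem:first}.

\paragraph*{Case One: Biases in $[-\delta_0,\delta_0]$.} By Lemma~\ref{lem:first}(i), $|H|\ge4$ except with probability $O(m^{-1/2})$. It therefore suffices to show, for each fixed $z\in\{\pm1\}$, that except with probability $O(1/m)$,
\begin{equation}\label{eq:echo}
\sum_{y\in Y}z\big(\sigma^z_{t_j}(y)-\sigma^z_{t_1}(y)\big)\ge0\qquad\text{for all }j\ge2 .
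\end{equation}
Indeed, if $|H|\ge4$ and~\eqref{eq:echo} holds for both signs, then $Y$ locks $w$ at $\sgn H$.

Condition on $t_1$. For $r>0$, put $Z_y(r)=z(\sigma^z_{t_1+r}(y)-\sigma^z_{t_1}(y))$ if $y$ is not big. If $y$ is big, put $Z_y(r)=-2$ if $y$ rings in $(t_1,t_1+r]$, and $Z_y(r)=0$ otherwise. Let $Z(r)=\sum_{y\in Y}Z_y(r)$. The left side of~\eqref{eq:echo} is at least $Z(t_j-t_1)$.

Fix $r$ and let $q=1-e^{-r}$. The variables $Z_y(r)$ are independent. Each is at most $2$ in absolute value and vanishes unless $y$ rings in $(t_1,t_1+r]$, so its variance is at most $4q$. Their means are as follows.
\begin{itemize}
\item A leaf that rings in this interval announces $z$. Its value at $t_1$ is independent of that ring and has mean at most $2\delta_0$ in absolute value. So $\E Z_y(r)\ge(1-2\delta_0)q$.
\item For any other $y$ that is not big, monotonicity gives $Z_y(r)\ge z(\sigma^0_{t_1+r}(y)-\sigma^0_{t_1}(y))$. Given the clocks, the right side is an odd function of at most $K$ signals, bounded by $2$, and it vanishes unless $y$ rings in the interval. The law of these signals is within total variation distance $K\delta_0$ of the uniform law. So $\E Z_y(r)\ge-4K\delta_0q$.
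\item For big $y$, we have $\E Z_y(r)=-2q$.
\end{itemize}
By regularity and the choice of $\delta_0$,
\[
\E Z(r)\ge qm\big(\kappa-2\kappa\delta_0-4K\delta_0-\kappa/4\big)\ge\kappa qm/2 .
\]
Bernstein's inequality gives $\Pr[Z(r)<0]\le\exp(-cm(1-e^{-r}))$.

The rings of $w$ after $t_1$ form a rate-one Poisson process independent of $Z(\cdot)$. So the expected number of $j\ge2$ with $t_j-t_1\le m^2$ and $Z(t_j-t_1)<0$ is at most
\[
\int_0^{m^2}e^{-cm(1-e^{-r})}\,dr\le\int_0^1e^{-cmr/2}\,dr+m^2e^{-cm/2}=O(1/m).
\]
It remains to treat later rings. By Lemma~\ref{lem:potential} and Markov's inequality, a child that is not big changes after $t_1+m^2$ with probability at most $6K/m^2$. A big child fails to ring in $(t_1,t_1+m^2]$ with probability $e^{-m^2}$. So, except with probability $O(1/m)$, we have $Z(r)=Z(m^2)$ for all $r\ge m^2$. Finally, $\Pr[Z(m^2)<0]\le e^{-cm/2}$. This proves~\eqref{eq:echo}.

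\paragraph*{Case Two: Biases at Least $\delta_0$.} Being locked at $+1$ is an increasing event in the signals. It thus suffices to bound its probability when every bias equals $\delta_0$. By Case One, we need only show that $\Pr[H\le0]=O(1/m)$. Given the clocks, $H$ is a sum of $j$ independent signs, each with mean at least $2\delta_0$ by Theorem~\ref{thm:MNT}. Hoeffding's inequality bounds the conditional probability by $e^{-2\delta_0^2j}$. Since $j$ is uniform on $\{0,\dots,m\}$, the average is $O(1/m)$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:noise}}\label{app:noise}

\begin{proof}[Proof of Proposition~\ref{prop:PA}]
Put $b=1+a=1/\beta-1$.

\paragraph*{Growing the Tree in Continuous Time.} The time used here is unrelated to the clocks of the dynamics. Start with $v_1$ at time $0$. Give each node $w$ an independent Gamma variable $\Gamma_w$ with shape $b$ and rate $1$. Let $w$ have children according to a Poisson process whose intensity at age $x$ is $\Gamma_we^x$.

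Given a history in which $w$ has had $k$ children by age $x$, the variable $\Gamma_w$ is Gamma with shape $b+k$ and rate $e^x$. So $w$ gives birth at rate $b+k$, which is its attachment weight in Definition~\ref{def:PA}. With $i$ nodes present, the total rate is $i/\beta-1$, whatever the shape of the tree.

Let $\tau_i$ be the birth time of the $i$-th node. It follows that the tree at time $\tau_n$ is a copy of $G_n-v_0$ and is independent of the birth times. The gaps $\tau_{i+1}-\tau_i$ are independent exponentials with rates $i/\beta-1$. Hence, uniformly in $1\le i\le n$,
\begin{equation}\label{eq:ages}
\E[\tau_n-\tau_i]=\ln x_i+O(1),\qquad\Var(\tau_n-\tau_i)=O(1).
\end{equation}
By Chebyshev's inequality we can fix $L=L(a)\ge1$ such that, with $t=\beta\ln n+L/2$,
\begin{equation}\label{eq:window}
\Pr\big[\tau_n\in[t-L,t]\big]\ge1/2 .
\end{equation}
Let $M(r)$ be the number of nodes at time $r$. Then $\frac{d}{dr}\E M(r)=\E M(r)/\beta-1$ and $M(0)=1$, so the expected density of births at time $r$ is $be^{r/\beta}$.

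\paragraph*{Choosing $\kappa$ and $K$.} Define $\kappa$ by $4\kappa=e^{-(1+b)(L+1)}$. By dominated convergence we can choose $K$ with $\int_0^\infty e^{-x}\Pr[M(x)>K]\,dx\le\kappa^2/8$.

Consider a node $w$ of age $A$, and write $\lambda=\Gamma_we^A$. Given $\Gamma_w$, the ages of its children form a Poisson process on $[0,A]$ with intensity $\lambda e^{-x}dx$. The subtree of a child of age $x$ is an independent copy of the whole process run for time $x$. In particular, that child is a leaf with probability $e^{-bx}$.

For $A\ge L+1$, call a set $Y$ of children of $w$ \emph{robust} if it has at most $2\lambda$ members, at least $2\kappa\lambda$ leaves of age at least $L$, and at most $\kappa^2\lambda/4$ big members. If $Y$ is robust, then at every moment of the preceding $L$ time units, the members already born formed a regular set of size between $2\kappa\lambda$ and $2\lambda$.

For the set of all children, the three counts are Poisson given $\Gamma_w$. Their means are at most $\lambda$, at least $\lambda\int_L^{L+1}e^{-(1+b)x}dx\ge4\kappa\lambda$, and at most $\kappa^2\lambda/8$, respectively. Poisson tail bounds give
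\begin{equation}\label{eq:robust}
\Pr[\text{the set of all children of $w$ is not robust}\mid\Gamma_w]\le3e^{-c\lambda}.
\end{equation}

\paragraph*{Part (ii).} From its birth on, the subtree of $v_i$ is a fresh copy of the process. Apply~\eqref{eq:robust} at all integer ages $A\ge L+1$, and use Borel--Cantelli given $\Gamma_{v_i}$. We obtain an almost surely finite $A_0$ such that, at every age $x\ge A_0$, the children of $v_i$ form a regular set of size between $2\kappa\Gamma_{v_i}e^x$ and $2\Gamma_{v_i}e^{x+1}$.

The law of $(A_0,\Gamma_{v_i})$ does not depend on $i$, and the age of $v_i$ in $G_n$ is $\tau_n-\tau_i$. By~\eqref{eq:ages} there is $R=R(\eps)$ such that, with probability at least $1-\eps$, all of $A_0$, $|\ln\Gamma_{v_i}|$ and $|\tau_n-\tau_i-\ln x_i|$ are at most $R$. Part~(ii) follows once $\zeta$ is small enough in terms of $R$, since $i\le\zeta n$ then forces $\ln x_i\ge2R$.

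\paragraph*{Part (i).} A path containing $v_0$ has it as an endpoint. The term of such a nontrivial path in either sum is at most $2\Lambda$ times the term of the same path with $v_0$ deleted. So we may ignore $v_0$ at the cost of a constant factor.

Look at the tree at the deterministic time $t$. For a path $P$ and $w\in P^\circ$, put $\rho^*_w(P)=\min\{1,(2\kappa\lambda)^{-1/2}\}$ if $w$ has age at least $L+1$ and its children off $P$ form a robust set. Otherwise put $\rho^*_w(P)=1$. Define $I^*$ and $J^*$ on this tree as before, with $\rho^*$ in place of $\rho$.

On the event in~\eqref{eq:window}, every path $P$ of $G_n-v_0$ is present at time $t$, and $\rho_w(P)\le\rho_w^*(P)$. That event is independent of $G_n$. Hence
\[
\E I_{\Lambda,s}\le C\,\E I^*,\qquad\E J_\Lambda\le C\,\E J^* .
\]

We compute the right sides with the Mecke equation~\cite[Theorem 4.4]{LP}. For a Poisson process $\Pi$ with intensity $\nu$ and any measurable $f\ge0$, it states that
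\[
\E\sum_{\text{distinct }y_1,\dots,y_j\in\Pi}f\big(y_1,\dots,y_j,\Pi\setminus\{y_1,\dots,y_j\}\big)=\int\E f(y_1,\dots,y_j,\Pi)\,d\nu^j .
\]
We apply it to the children of a node $w$, marked by their subtrees, given $\Gamma_w$. Each child used by the path contributes its intensity, which contains one factor of $\Gamma_w$. The children off the path form an independent copy of the full process of children.

Put $\gamma=s/2$. For such a copy at a node of age $A\ge L+1$, inequality~\eqref{eq:robust} gives $\E[(\rho^*_w)^s\mid\Gamma_w]\le(2\kappa\lambda)^{-\gamma}+3e^{-c\lambda}\le C\lambda^{-\gamma}$. Since $\E\Gamma_w^{j-\gamma}<\infty$ for $j\ge1$, there is $C_1$ with
\begin{equation}\label{eq:node}
\E\big[\Gamma_w^j\,\Lambda(\rho^*_w)^s\big]\le C_1e^{-\gamma A}\qquad(j=1,2).
\end{equation}
After enlarging $C_1$, this also holds for $A<L+1$.

Every path has a unique highest node $w$, from which at most two \emph{arms} descend. Let $w$ have age $A$, and consider an arm $w_1,\dots,w_k$ with ages $A>A_1>\dots>A_k>0$. The intensities along it telescope:
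\[
\Gamma_we^{A-A_1}\prod_{i<k}\Gamma_{w_i}e^{A_i-A_{i+1}}=\Gamma_we^{A}\,e^{-A_k}\prod_{i<k}\Gamma_{w_i}.
\]
The nodes $w_1,\dots,w_{k-1}$ are interior to the path, so~\eqref{eq:node} applies to each of them with $j=1$. Summed over all lengths and ages, an arm therefore contributes a factor of at most
\begin{align*}
\Gamma_we^A\sum_{k\ge1}\int_{A>A_1>\dots>A_k>0}e^{-A_k}\prod_{i<k}C_1e^{-\gamma A_i}\,dA_1\cdots dA_k
&\le\Gamma_we^A\sum_{k\ge1}\frac{(C_1/\gamma)^{k-1}}{(k-1)!}\\
&\le C\,\Gamma_we^A .
\end{align*}
If there are two arms, then $w$ is interior and~\eqref{eq:node} applies to it with $j=2$. So the paths with highest node $w$ contribute at most $C(1+e^A+e^{(2-\gamma)A})\le Ce^{(2-\gamma)A}$ to $I^*$ in expectation.

For $J^*$ we take $s=1$, and one node $w'$ of the path carries no weight. There are three cases.
\begin{itemize}
\item If $w'$ is an endpoint, the bound is $Ce^{3A/2}$, as above.
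\item If $w'=w$ is interior, we use $\E\Gamma_w^2<\infty$ in place of~\eqref{eq:node} and get $Ce^{2A}$.
\item If $w'$ is an interior node on an arm, its factor $C_1e^{-\gamma A_i}$ becomes $\E\Gamma_{w'}=b$. Summing over its position lets its age range freely over $[0,A]$, while the other interior ages stay ordered. So that arm contributes at most $CA\,\Gamma_we^A$, and the bound is $CAe^{3A/2}$.
\end{itemize}
The total is at most $Ce^{2A}$.

It remains to sum over the highest node. A node born at time $r$ has age $t-r$, and its subtree is a fresh copy of the process. For any fixed $p>0$, substituting $y=e^{r/\beta}$ gives
\[
e^{pt}+\int_0^tbe^{r/\beta}e^{p(t-r)}\,dr
=e^{pt}+b\beta\int_1^{e^{t/\beta}}\big(e^{t/\beta}/y\big)^{p\beta}\,dy=O(D_p),
\]
because $e^{t/\beta}=\Theta(n)$. Take $p=2-s/2$ for $I^*$ and $p=2$ for $J^*$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:time}}\label{app:time}

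\begin{proof}[Proof of Lemma~\ref{lem:late}]
Choose $\theta'\in(\theta,1)$, and define $s$ by $(1-s)\theta'=\theta$. Let $P=P(u,v)$. The step $T(u,v)$ is a sum of at most $|P^\circ|+2$ independent geometric variables of mean $N$. Each such variable $g$ satisfies
\[
\E e^{\theta'g/N}=\frac{e^{\theta'/N}/N}{1-(1-1/N)e^{\theta'/N}}\le\frac{2e}{1-\theta'}=:\Lambda_1 .
\]
So $\Pr[T(u,v)>T]\le e^{-\theta'T/N}\Lambda_1^{|P^\circ|+2}$. Also, $P$ has no lock with probability at most $\prod_{w\in P^\circ}\Lambda_0\rho_w(P)$. Since $\min\{x,y\}\le x^{1-s}y^s$, the probability of both events is at most
\[
\Lambda_1^2\,e^{-\theta T/N}\prod_{w\in P^\circ}\Lambda_0\Lambda_1\,\rho_w(P)^s .
\]
If $v$ changes after step $T$, then by Lemma~\ref{lem:chain} both events occur for some $u$. Sum over $u$ and $v$, and take $\Lambda=\Lambda_0\Lambda_1$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:wrapup}}\label{app:wrapup}

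\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Since $\beta\ge1/2$, every $i\in\mathcal I$ has $\sqrt{x_i}\ge n^{0.24}$. Take $\zeta$ from Proposition~\ref{prop:PA}(ii), applied with $\eps/8$. Call $i\in\mathcal I$ \emph{good} if the children of $v_i$ form a regular set whose size $m_i$ lies in $[\zeta x_i,x_i/\zeta]$. Put $\eta_y=h_i/\sqrt{x_i}$ when $y$ is a leaf child of $v_i$ with $i$ good, and $\eta_y=0$ otherwise. The three deterministic bounds follow at once, and $\|\eta\|_\infty\le\delta_0$ for large $n$.

By Markov's inequality, with probability at least $1-\eps/4$ we have $\sum_{i\text{ good}}h_ix_i\ge W/2$. Condition on such a tree. All asymptotic statements below are uniform over the plan and the tree.

For good $i$, let $H_i(0)$ and $H_i(\eta)$ be the sums of the announcements of all children of $v_i$ at its first ring, under the two bias vectors. By Proposition~\ref{prop:lock} and a union bound, except with probability $O(\zeta^{-1/2}n^{0.01-0.24})$ every good $v_i$ is locked by its children under both vectors. Then $v_i$ ends with the sign of $H_i$, and so do its leaves, of which there are at least $\kappa\zeta x_i$. No node has a lower final announcement under $\eta$ than under $0$. Hence, on this event,
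\begin{equation}\label{eq:gain}
S(\eta)-S(0)\ge2\kappa\zeta\sum_{i\text{ good}}x_i\,\mathbf 1[H_i(0)<0<H_i(\eta)].
\end{equation}

The indicators may be dependent, since one good node can be a descendant of another. Let $k=|\mathcal I|$. Let $Y_i$ be the set of children of $v_i$ whose subtrees contain no $v_j$ with $j$ good. This discards at most $k$ children and no leaves. Let $H'_i$ be the part of $H_i$ that comes from $Y_i$, and let
\[
E_i=\{H'_i(0)<-k\ \text{ and }\ H'_i(\eta)>k\}.
\]
This event implies the $i$-th event in~\eqref{eq:gain}. It depends only on the clock of $v_i$ and on the clocks and variables $U_v$ in the subtrees of $Y_i$. These collections are disjoint for different good $i$, so the $E_i$ are independent.

The set $Y_i$ has at most $m_i$ members and contains at least $\kappa m_i$ leaves, so Lemma~\ref{lem:first} applies to it. Using also that $H'_i(0)$ is symmetric, we get
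\[
\Pr[H_i'(0)<-k]\ge\frac12-\frac{Ck}{\sqrt{\zeta x_i}},\qquad
\Pr[H_i'(\eta)>k]\ge\frac12+c\sqrt\zeta\,h_i-\frac{Ck}{\sqrt{\zeta x_i}} .
\]
Now $k/\sqrt{x_i}\le n^{-0.23}=o(h_i)$. Adding the two bounds and subtracting one gives $\Pr[E_i]\ge c'h_i$ for large $n$, where $c'>0$ depends only on $a$ and $\eps$.

Use independent coins to thin each $E_i$ to an event $E_i'$ of probability exactly $c'h_i$. The sum $\sum_{i\text{ good}}x_i\mathbf 1[E'_i]$ has mean at least $c'W/2$ and variance at most $c'Q$. By Chebyshev's inequality it is at least $c'W/4$, except with probability $16Q/(c'W^2)$.

Set $c_\eps=\min\{\kappa\zeta c'/2,\ c'\eps/64\}$. Then~\eqref{eq:gain} gives $S(\eta)-S(0)\ge c_\eps W$, with total failure probability at most $\eps/4+\eps/4+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Fix $\eps\in(0,1)$. Suppose that a plan satisfies $Q\le c_\eps W^2$ and $h_i\le\delta\sqrt{x_i}$ for all $i\in\mathcal I$. The vector of Proposition~\ref{prop:steer} then satisfies $\eta\le\delta$, so $S(\delta)\ge S(\eta)$. By Corollary~\ref{cor:noise},
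\begin{equation}\label{eq:above}
1-p_n\le\eps+\Pr[S(0)\le-c_\eps W]\le\eps+\frac{CD_2}{c_\eps^2W^2}.
\end{equation}

\paragraph*{Case One: $a<-1/2$.} Fix a large integer $k$, and take $\mathcal I=\{k+1,\dots,2k\}$ and $h_i=1$. Here $\delta^*=n^{-\beta/2}$, so $\delta\sqrt{x_i}\to\infty$ for $i\in\mathcal I$. We have $Q/W^2=\Theta(1/k)$ and $W=\Theta(k^{1-\beta}\sqrt{D_2})$, with constants independent of $k$. Since $\beta<1$, for large $k$ the plan qualifies and the right side of~\eqref{eq:above} is at most $2\eps$.

\paragraph*{Case Two: $a=-1/2$.} Now $\beta=2/3$. Write $\delta=\omega n^{-1/3}/\ln n$ with $\omega\to\infty$. Since $p_n$ is nondecreasing in $\delta$, we may assume that $\omega\le\ln n$. Take $\mathcal I=\{1,\dots,\lfloor n^{1/100}\rfloor\}$ and $h_i=\delta\sqrt{x_i}=\omega i^{-1/3}/\ln n$. This is a plan for large $n$, and
\[
W=\delta n\sum_{i\in\mathcal I}\frac1i=\Theta(\omega\sqrt{D_2}),\qquad
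Q=\delta n^{5/3}\sum_{i\in\mathcal I}i^{-5/3}=o(W^2).
\]
So the right side of~\eqref{eq:above} is $\eps+o(1)$.

In both cases $\eps$ was arbitrary, so $p_n\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
In both claims $\delta/\delta^*$ is bounded, so $\delta\le\delta_0$ for large $n$. By symmetry, $\Pr[S(0)\le0]\ge1/2$. If $a>0$, both claims follow from Lemma~\ref{lem:measure} for the constant vectors $\delta$ and $0$, with $B=N\delta^2\le2(\delta/\delta^*)^2$.

Now let $a\le0$. Fix $\eps\in(0,1)$ and a plan with $Q\le c_\eps W^2$, and take $\eta$ from Proposition~\ref{prop:steer}. Let $\eta'$ equal $-\eta$ on the support of $\eta$, and $\delta$ elsewhere. Write
\[
S(\eta')=S(0)+\big(S(-\eta)-S(0)\big)+\big(S(\eta')-S(-\eta)\big).
\]
By~\eqref{eq:symmetry}, the middle term is at most $-c_\eps W$ with probability at least $1-\eps$. The last term is nonnegative. By Propositions~\ref{prop:paths}(ii) and~\ref{prop:PA}(i) and by~\eqref{eq:threshold}, its mean is at most $C\delta D_{3/2}\le C(\delta/\delta^*)\sqrt{D_2}$. Markov's inequality gives
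\begin{equation}\label{eq:below}
\Pr[S(\eta')\le0]\ge\frac12-\eps-\frac{C\sqrt{D_2}}{c_\eps W}\cdot\frac{\delta}{\delta^*}.
\end{equation}
The vector $\eta'$ differs from the true bias vector $\delta$ only on the support of $\eta$, so
\begin{equation}\label{eq:cost}
\|\eta'-\delta\|_2^2\le B:=\frac2\zeta\Big(\sum_{i\in\mathcal I}h_i^2+\delta^2\sum_{i\in\mathcal I}x_i\Big).
\end{equation}

We use the following choices, which depend on a constant $h>0$. Each is a plan for large $n$. The constants hidden in $\Theta(\cdot)$ and $O(\cdot)$ do not depend on $h$ or $k$.
\begin{itemize}
\item If $a=0$, take $\mathcal I=\{1,\dots,\lfloor n^{1/100}\rfloor\}$ and $h_i=h/\sqrt{i\ln n}$. For large $n$,
\[
\sum h_i^2\le h^2,\qquad W=\Theta(h\sqrt{D_2}),\qquad Q=o(W^2),\qquad\delta^2\sum x_i=o(1).
\]
\item If $a<0$, fix an integer $k\ge h^2$, and take $\mathcal I=\{k+1,\dots,2k\}$ and $h_i=h/\sqrt k$. Then
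\[
\sum h_i^2=h^2,\qquad W=\Theta\big(hk^{1/2-\beta}\sqrt{D_2}\big),\qquad\frac Q{W^2}=\Theta\Big(\frac1{h\sqrt k}\Big).
\]
Also $\delta^2\sum x_i\le k\delta^2n^\beta=O(k(\delta/\delta^*)^2)$, because $\delta^*=O(n^{-\beta/2})$ for every $a<0$.
\end{itemize}

For the first claim, take $\eps=1/8$ and let $h$ be a large integer, with $k=h^2$ if $a<0$. Since $\beta<1$, we can choose $h$ so that, for large $n$, we have $Q\le c_\eps W^2$ and the last term of~\eqref{eq:below} is at most $1/8$. Then $\Pr[S(\eta')\le0]\ge1/4$, and $B$ in~\eqref{eq:cost} stays bounded. Lemma~\ref{lem:measure} gives $1-p_n\ge e^{-6B}/16$.

For the second claim, take any $\eps\in(0,1)$ and choose $h$ so small that $2h^2/\zeta\le\eps$. If $a<0$, choose $k$ so large that $Q\le c_\eps W^2$. Since $\delta/\delta^*\to0$, the last term of~\eqref{eq:below} is $o(1)$ and $B\le\eps+o(1)$. Lemma~\ref{lem:measure} gives
\[
1-p_n\ge\frac12-\eps-\sqrt{e^{6\eps}-1}-o(1).
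\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
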